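# On DVR-Based versus Nonlinear Network Codes with Finite Decoding Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoding delay of a linear network code over a discrete valuation ring (DVR) is governed by the received submodules. We ask whether nonlinear, time-variant encoders can do better. The setting is zero-error coding at full rate over acyclic networks with general demands. On *subset networks*, which have one coding channel for each set of two or more sources, every code with finite delay is shown to contain a filtered abelian group. When such a network is symmetric, the optimal delay among all codes is attained, over every finite alphabet, by a product of $p$-adic and convolutional codes, and it has an explicit formula. Without symmetry, the formula holds within a factor of 4. When its value is infinite, the delay over $T$ unit times is at least of order $\log T$. This order is achievable, over every alphabet, on every network that is solvable over some alphabet. The classical network with unachievable capacity turns out to reach its capacity with delay 1. Another network of capacity 1 needs delay $\Theta(\log T)$ over every alphabet.

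## 1 Introduction

Linear network coding (LNC) over a field achieves the capacity of an acyclic multicast network [1]. To accommodate cycles, convolutional network coding replaces the field $\mathbb F$ by the ring $\mathbb F[(D)]$ of rational power series [2]. DVR-based LNC replaces it by any DVR $\mathbb D$ with a uniformizer $z$ [3]. Sun and Li [4] expand the data units of such a code as power series in $z$, so that a channel carries one digit per unit time. They prove that the least decoding delay at a node is the largest valuation among the invariant factors of its received submodule, and that a time-variant decoder cannot lower it.

In this expansion the alphabet comes from the residue field, while the arithmetic is that of $\mathbb D$. A code over the ring $\mathbb Z_{(2)}$ of rational 2-adic integers thus computes in characteristic 0 over binary channels. This matters once receivers have different demands. Dougherty, Freiling and Zeger [5] showed that the Fano network is solvable only when the alphabet size is a power of 2, and the non-Fano network only when it is odd. Their disjoint union has capacity 1, which no block code attains. Connelly and Zeger [6] obtained families of networks with similar restrictions. Linear codes over finite rings do not enlarge the linear capacity beyond that of fields [7]. Fixed-point simulation of a real-linear solution [8] gives rates that approach 1.

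A code with finite decoding delay need not split into blocks, so the obstructions of [5, 6] do not apply to it. It loses only boundedly many symbols over any period, so capacity bounds do not detect its delay either. Three questions arise:

- Can nonlinear or time-variant *encoders* beat the delay of the best DVR-based codes?
- Over which alphabets can a network operate at full rate with a finite delay?
- When no finite delay is possible, how fast must the delay grow with time?

This paper answers them for the subset networks of Definition 3. Section 2 shows that, on any acyclic network, a linear solution in characteristic 0 yields finite delay over every alphabet. Section 3 contains the main step, Theorem 7, which extracts a finite abelian group with a chain of subgroups from an arbitrary code on a subset network. In Section 4, Theorem 9 deduces that products of DVR-based codes are exactly delay-optimal on symmetric subset networks, and optimal within a factor of 4 on all subset networks. Section 5 proves a logarithmic lower bound for subset networks without a finite-delay code, and a logarithmic upper bound for all solvable acyclic networks. Example 1 shows that a delay of one unit removes the obstruction in [5], whereas Corollary 13 gives a network whose capacity no finite delay attains.

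Three ideas are borrowed. That certain networks force an abelian group on *block* codes is known from [5] and [6, Lemma 2.2], and our networks extend the building block of [6]. Lemma 5 is a quantitative relative of the local measure linearity of bi-Lipschitz maps between Cantor sets, due to Cooper and Pignataro [9]. Algorithm 1 is the base conversion technique of Dodis, Pătraşcu and Thorup [10], run with growing blocks.

## 2 Finite-Delay Coding by DVR-Based LNC

A network is a finite acyclic directed multigraph whose edges are noiseless channels. Fix an alphabet of size $q\ge2$. At each time $t=0,1,\dots,T-1$, every source generates one symbol and every channel carries one symbol. The *horizon* $T$ may be infinite. Each receiver demands the stream of one source, and a node with several demands counts as several receivers.

**Definition 1.** A *$q$-ary code* specifies the symbol on each channel at each time $t$ as an arbitrary function of the symbols generated or received by its tail at times $0,\dots,t$. The code has *delay* $\delta$ when, for all $t<T-\delta$, every receiver can determine the demanded symbol of time $t$ from its incoming symbols of times $0,\dots,t+\delta$. Denote by $\delta_q(T)$ the least delay of a $q$-ary code with horizon $T$. Write $\delta_q=\delta_q(\infty)$, which may be infinite.

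A *solution* in the usual sense is a code with horizon 1 and delay 0. A block code of rate 1 is a solution over a larger alphabet. The *capacity* is the supremum of $k/n$ over block codes that deliver $k$ symbols of each source in $n$ channel uses.

Let $\mathbb D$ be $\mathbb F_p[(D)]$ with $z=D$, or $\mathbb Z_{(p)}$ with $z=p$. Streams of digits in $\{0,\dots,p-1\}$ represent the elements of the completion of $\mathbb D$. The first $m$ digits of a $\mathbb D$-linear combination depend only on the first $m$ digits of its arguments, so a $\mathbb D$-LNC is a $p$-ary code [4, Section 3]. A receiver that can form $z^\delta x$ linearly from its inputs decodes $x$ with delay $\delta$.

**Theorem 2.** *Suppose that, for every prime $p$ dividing $q$, a network has a scalar or vector linear solution over some field of characteristic $0$ or $p$. Then $\delta_q$ is finite.*

*Proof.* A $q$-ary symbol is a tuple of symbols over prime alphabets, so assume $q=p$. A linear solution is a zero of finitely many integer polynomials. By the Nullstellensatz, it can be taken over a finite extension of $\mathbb Q$ or $\mathbb F_p$. Restriction of scalars gives a vector linear solution, of some dimension $m$, over $\mathbb Q$ or $\mathbb F_p$ itself.

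Over $\mathbb Q$, rescale the channels by nonzero integers in upstream-to-downstream order, so that all local coding matrices become integral. Each receiver then obtains a power of $p$ times its demand by a $\mathbb Z_{(p)}$-linear map. In both cases we have an $m$-dimensional code over $\mathbb Z_{(p)}$ or $\mathbb F_p[(D)]$ with finite delay. Regard $m$ consecutive symbols as one vector of digits. This adds a lag of at most $m$ per channel, and the total lag is finite by acyclicity. ∎

**Example 1.** The non-Fano network has sources $x_1,x_2,x_3$ and four coding channels carrying $y_{12},y_{13},y_{23},y_{123}$, each fed by the indicated sources. Three receivers get $y_{123}$ and one $y_{ij}$, and demand the remaining source. A fourth gets $y_{12},y_{13},y_{23}$ and demands $x_1$. Let each coding channel carry the sum of its sources over $\mathbb Z_{(2)}$. The first three receivers have delay 0. The fourth has delay 1, because
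$$y_{12}+y_{13}-y_{23}=2x_1 .$$

The Fano network has a binary solution. Hence the disjoint union in [5] has $\delta_2=1$, although it has no solution over any alphabet. No LNC over a single DVR works on this union, since it would give a linear solution over a field and, by specialization, over a finite field. So a converse to Theorem 2 requires a restriction on the network. ∎

Write $[\omega]=\{1,\dots,\omega\}$, and $I\setminus i$ for $I\setminus\{i\}$.

**Definition 3.** Take $\omega\ge3$ sources. For every $I\subseteq[\omega]$ with $|I|\ge2$, install an *$I$-channel* whose tail is fed by one channel from each source in $I$.

A receiver is a pair $(\mathcal I,j)$, where $\mathcal I$ is a collection of nonempty subsets of $[\omega]$. It demands source $j$. For each $I\in\mathcal I$, it has a channel from the head of the $I$-channel, or from source $i$ when $I=\{i\}$.

A *subset network* has any set of such receivers that includes all the *checkers*
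$$(\{I,\ I\setminus i\},\ i),\qquad i\in I,\ |I|\ge2 .$$
It is *symmetric* when its set of receivers is invariant under a transitive group of permutations of $[\omega]$.

The *sum code* over $\mathbb D$ has all coding coefficients equal to 1. Its coding vector $\mathbf f_I$ is the indicator vector of $I$. Let $d(\mathbb D)$ be the least $\delta$ such that
$$z^\delta\mathbf f_{\{j\}}\in\langle\mathbf f_I:I\in\mathcal I\rangle\subseteq\mathbb D^\omega\quad\text{for every receiver }(\mathcal I,j),$$
and let it be $\infty$ when there is no such $\delta$. A full-rank collection $\mathcal I$ that occurs with all $\omega$ demands contributes the largest valuation among its invariant factors [4, Theorem 3]. The value $d(\mathbb F_p[(D)])$ is 0 when the sum code is a solution over $\mathbb F_p$, and $\infty$ otherwise.

With $v_p$ denoting the $p$-adic valuation, put
$$d_p=\min\{d(\mathbb F_p[(D)]),\ d(\mathbb Z_{(p)})\},\qquad \lambda_q=\max_{\text{primes }p\mid q}\left\lceil\frac{d_p}{v_p(q)}\right\rceil .$$

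**Proposition 4.** *On every subset network, $\delta_q\le\lambda_q$.*

*Proof.* Regard a $q$-ary symbol as $v_p(q)$ consecutive $p$-ary digits for each prime $p\mid q$. On the $p$-ary digits, run the sum code over the DVR that attains $d_p$. A delay of $d_p$ digits takes $\lceil d_p/v_p(q)\rceil$ unit times. ∎

## 3 Group Structure of Finite-Delay Codes

Fix an arbitrary $q$-ary code on a subset network, with delay $\delta$ and a finite horizon $T$. Let $\nu(a,b)$ be the length of the longest common prefix of streams $a$ and $b$. It satisfies $\nu(a,b)\ge\min\{\nu(a,a'),\nu(a',b)\}$.

For a *message* $x=(x_1,\dots,x_\omega)$ of source streams, let $y_I(x)$ be the stream on the $I$-channel. Put $y_{\{i\}}(x)=x_i$ and $y=y_{[\omega]}$. Definition 1 gives
$$\nu(y_I(x),y_I(x'))\ge\min_{i\in I}\nu(x_i,x_i')\tag{1}$$
and, for every receiver $(\mathcal I,j)$,
$$\nu(x_j,x_j')\ge\min_{I\in\mathcal I}\nu(y_I(x),y_I(x'))-\delta.\tag{2}$$

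For a block code, the map $x_i\mapsto y_I(x)$ is injective and hence bijective, which is what produces a group. With a positive delay, it need be neither injective nor surjective. The next lemma finds a time window in which it covers all nearby values equally often.

**Lemma 5.** *Let $W\ge1$ and $T\ge W\omega2^\omega q^{2\delta+\omega W}$. There are a time $s\le T-W$ and a message $x^*$ such that the following holds after truncation to the horizon $s+W$. For every pair $(I,i)$ with $i\in I$ and $|I|\ge2$, there is an integer $M\ge1$ such that the equation $y_I(x)=b$ has exactly $M$ solutions $x_i$ whenever*
$$\nu(b,y_I(x^*))\ge s\quad\text{and}\quad\nu(x_l,x_l^*)\ge s\ \text{ for all }l\ne i .$$

*Proof.* Fix $(I,i)$. Let $\Phi(x)$ be the tuple $x$ with $x_i$ replaced by $y_I(x)$. By (1), $\Phi$ acts on prefixes of each length $t$. For an $\omega$-tuple $w$ of streams, let $M_t(w)$ be the number of message prefixes of length $t$ that $\Phi$ maps to the prefix of $w$.

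Two such message prefixes agree outside the coordinate $i$, and they give the same prefixes of $y_I$ and $y_{I\setminus i}$. By (2) for the checker, they differ only in the last $\delta$ symbols of $x_i$. Thus $M_t\le q^\delta$.

Every prefix has $q^\omega$ extensions by one unit time. Hence $M_t(w)$ is a martingale of mean 1 when $w$ is uniformly random. Put $m=\omega2^\omega q^{2\delta+\omega W}$, and let $s$ range over $0,W,\dots,(m-1)W$. Orthogonality of martingale increments gives
$$\sum_s\mathrm E\big[(M_{s+W}-M_s)^2\big]\le\mathrm E\big[M_{mW}^2\big]\le q^\delta .$$

Call $w$ *irregular at $s$* when some extension of its prefix of length $s$ has $M_{s+W}\ne M_s$. The martingale takes integer values. So, given an irregular prefix, the conditional mean of $(M_{s+W}-M_s)^2$ is at least $q^{-\omega W}$. Therefore
$$\sum_s\Pr[w\text{ is irregular at }s]\le q^{\delta+\omega W}.$$

For a uniformly random message $x$, each prefix of $\Phi(x)$ has at most $q^\delta$ times its uniform probability. The same sum for $\Phi(x)$ is thus at most $q^{2\delta+\omega W}$. There are fewer than $\omega2^\omega$ pairs $(I,i)$, so the total over all pairs is less than $m$. Consequently, for some $s$ and $x^*$, none of the tuples $\Phi(x^*)$ is irregular at $s$. Take $M=M_s(\Phi(x^*))$. ∎

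Let $n\ge1$. Apply Lemma 5 with $W=n+2L\delta$, where the integer $L$ will depend only on $\omega$. This is possible when $T\ge q^{c(n+\delta)}$, for a suitable $c$ depending only on $\omega$. For the rest of the section, truncate the code and write
$$t_0=s+L\delta,\qquad T=s+W=t_0+n+L\delta .$$

The *depth* of a stream at a source or on a channel is the length of its common prefix with the stream that $x^*$ produces there. In this section, $O(\delta)$ means $\delta$ times a constant that depends on $\omega$ but not on $L$. We adopt two abbreviations:

- A stream is *deep* when its depth is at least $t_0-O(\delta)$.
- $a\approx b$ means $\nu(a,b)\ge T-O(\delta)$.

Each deduction below enlarges these constants by a bounded amount, and each chain of such deductions has a length bounded in terms of $\omega$. Fix $L$ to exceed all the resulting constants by at least 3. Then Lemma 5 applies to deep streams, and $a\approx b$ implies $\nu(a,b)\ge t_0+n+3\delta$. When $b$ and the other coordinates are deep, every solution $x_i$ in Lemma 5 is deep as well, by (2) for the checker applied to $x$ and $x^*$.

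Put $o=y(x^*)$ and $U_t=\{u:\nu(u,o)\ge t\}$. For $u\in U_s$, choose a stream $\xi_i(u)$ with
$$y(x_1^*,\dots,\xi_i(u),\dots,x_\omega^*)=u,$$
taking $\xi_i(o)=x_i^*$. By (1) and (2),
$$\nu(u,u')-\delta\le\nu(\xi_i(u),\xi_i(u'))\le\nu(u,u').\tag{3}$$
For $\mathbf u=(u_1,\dots,u_\omega)$, define
$$F_I(\mathbf u)=y_I(\xi_1(u_1),\dots,\xi_\omega(u_\omega)),\qquad F=F_{[\omega]} .$$
If all entries of $\mathbf u$ but one are $o$, then $F(\mathbf u)$ equals the remaining entry.

For deep $u$ and $v$, write $\phi_v(a)=y(a,\xi_2(v),x_3^*,\dots,x_\omega^*)$ and define:

- $u\oplus v=\phi_v(\xi_1(u))=F(u,v,o,\dots,o)$;
- $u\ominus v=\phi_o(a)$, where $a$ is a chosen solution of $\phi_v(a)=u$.

Then $u\oplus o=o\oplus u=u\ominus o=u$. From (1)–(3), for either operation $\circ$,
$$\nu(u\circ v,\ u'\circ v')\ge\min\{\nu(u,u'),\nu(v,v')\}-2\delta.\tag{4}$$
In particular, both operations preserve deepness and respect $\approx$. Also, for deep $a$, the streams $a$ and $\xi_1(\phi_o(a))$ have the same image under $\phi_o$. So they agree up to $\approx$, and
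$$\phi_v(a)\approx\phi_o(a)\oplus v.\tag{5}$$

**Lemma 6.** *The following hold for deep arguments.*

(a) *$u\oplus v\approx v\oplus u$, $\ (u\oplus v)\oplus w\approx u\oplus(v\oplus w)$, and $(u\ominus v)\oplus v\approx u$.*

(b) *If $\bigoplus_{i\in I}u_i\approx\bigoplus_{i\in I}u_i'$ for a nonempty set $I$, then $F_I(\mathbf u)\approx F_I(\mathbf u')$.*

*Proof.* We first show that deep messages $x,x'$ that coincide outside $I$ satisfy
$$y_I(x)\approx y_I(x')\iff y(x)\approx y(x').\tag{6}$$

Assume the left side, and let $J=I\cup\{l\}$ with $l\notin I$. By Lemma 5, the coordinate $l$ of $x$ can be changed to give a message $\tilde x$ with $y_J(\tilde x)=y_J(x')$. We also have $y_I(\tilde x)=y_I(x)\approx y_I(x')$. The checker $(\{J,I\},l)$ gives $\tilde x_l\approx x_l'=x_l$. Hence $y_J(x)\approx y_J(\tilde x)=y_J(x')$. Adding the missing indices one at a time proves the right side.

Conversely, assume the right side and pick $i\in I$. Change the coordinate $i$ of $x$ to give a deep message $\tilde x$ with $y_I(\tilde x)=y_I(x')$. The implication just proved yields $y(\tilde x)\approx y(x')\approx y(x)$. The checker $(\{[\omega],[\omega]\setminus i\},i)$ then gives $\tilde x_i\approx x_i$. Hence $y_I(x)\approx y_I(\tilde x)=y_I(x')$, and (6) is proved.

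Let $\mathbf u^I$ be $\mathbf u$ with the entries outside $I$ replaced by $o$. Since $F_I$ ignores those entries, (6) gives
$$F(\mathbf u^I)\approx F(\mathbf u'^{\,I})\ \Longrightarrow\ F_I(\mathbf u)\approx F_I(\mathbf u').\tag{7}$$
If $\mathbf u$ and $\mathbf u'$ also coincide outside $I$, then (6) further gives $F(\mathbf u)\approx F(\mathbf u')$. We thus have a substitution rule. Up to $\approx$, the value $F(\mathbf u)$ is unchanged when one entry indexed by $I$ is replaced by $F(\mathbf u^I)$ and the others indexed by $I$ are replaced by $o$.

In particular, an entry may be moved to any position occupied by $o$. Displaying only the first three positions, with $o$ in all others,
$$u\oplus v=F(u,v,o)\approx F(o,v,u)\approx F(v,o,u)\approx F(v,u,o)=v\oplus u .$$
In the same way, two entries $u,v$ in any two positions give $u\oplus v$. Applying the rule with $I=\{1,2\}$ and with $I=\{2,3\}$,
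$$(u\oplus v)\oplus w\approx F(u,v,w)\approx u\oplus(v\oplus w).$$
The last assertion in (a) follows from (5). Finally, merging entries two at a time gives $F(\mathbf u^I)\approx\bigoplus_{i\in I}u_i$, so (7) implies (b). ∎

By Lemma 6(a) and (4), every abelian group identity of bounded length holds up to $\approx$. The next theorem turns this approximate structure into an exact one.

**Theorem 7.** *For every $\omega\ge3$ there is a constant $c$ with the following property. Let $n\ge1$, and let a $q$-ary code on a subset network with $\omega$ sources have delay $\delta$ and horizon at least $q^{c(n+\delta)}$. Put $\delta'=\delta$ if the network is symmetric, and $\delta'=4\delta$ otherwise. Then there is a chain of finite abelian groups*
$$G=G_0\supseteq G_1\supseteq\dots\supseteq G_n=0,$$
*extended by $G_t=G$ for $t<0$, such that:*

(a) *For $0\le t\le n$, $\ |G_t|=q^{n-t}k_n/k_t$, where the $k_t$ are integers with $1\le k_t\le q^{3\delta}$.*

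(b) *For every receiver $(\mathcal I,j)$, every $t\le n$ and all $g_1,\dots,g_\omega\in G$,*
$$\sum_{i\in I}g_i\in G_t\ \text{ for all }I\in\mathcal I\quad\Longrightarrow\quad g_j\in G_{t-\delta'} .$$

*Proof.* Keep the notation above and write $U=U_{t_0}$. For $0\le t\le n$, let $H_t$ consist of those $g\in U$ for which
$$\nu(\xi_i(u\circ g),\ \xi_i(u))\ge t_0+t\qquad\text{for all }u\in U,\ i\in[\omega],\ \circ\in\{\oplus,\ominus\}.\tag{8}$$
For such $g$, (3) shows that $u\circ g$ shares its first $t_0+t$ symbols with $u$, and so lies in $U$. By (3) and (4), membership in $H_t$ depends only on the first $t_0+t+3\delta$ symbols of $g$. It is therefore unaffected by $\approx$. Since $o\in H_t$ and $o\oplus g=g$,
$$U_{t_0+t+3\delta}\subseteq H_t\subseteq U_{t_0+t}.\tag{9}$$

The set $H_t$ is closed under $\oplus$ and $\ominus$. For instance, $u\oplus(g\ominus h)\approx(u\oplus g)\ominus h$, and (8) applies twice. It follows that "$u\ominus v\in H_t$" is an equivalence relation on $U$. Call its classes the cosets of $H_t$.

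Each $H_t$ is a union of cosets of $H_n$. Let $G_t$ be the set of these cosets. The operations are well defined on $G_0$, since, for example,
$$(g\oplus h)\ominus(g'\oplus h')\approx(g\ominus g')\oplus(h\ominus h').$$
Streams of $U$ that are related by $\approx$ lie in the same coset of $H_n$. By Lemma 6(a), $G_0$ is thus an abelian group, with subgroups $G_t$.

To prove (a), let $C$ be the coset of $H_t$ that contains a given $v\in U$. We claim that
$$\phi_v^{-1}(C)=\phi_o^{-1}(H_t).$$
A stream $a$ in either set is deep. With $h=\phi_o(a)$, formula (5) gives $\phi_v(a)\approx v\oplus h$ and $\phi_v(a)\ominus v\approx h$. If $h\in H_t$, the first relation puts $\phi_v(a)$ in $U$, and the second puts it in $C$. If $\phi_v(a)\in C$, the second relation puts $h$ in $H_t$. This proves the claim.

By Lemma 5 for the pair $([\omega],1)$, the two preimages have sizes $M|C|$ and $M|H_t|$. So all cosets of $H_t$ have size $|H_t|$. Members $u,v$ of one coset share their first $t_0+t$ symbols, because $u\approx v\oplus(u\ominus v)$. Hence $U_{t_0+t}$ is a union of some number $k_t$ of cosets, and $k_t\le q^{3\delta}$ by (9). Thus $|H_t|=q^{T-t_0-t}/k_t$, and (a) follows from $|G_t|=|H_t|/|H_n|$.

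To prove (b), we may assume $t\ge\delta'$. Choose representatives $g_i\in H_0$. Then $h_I=\bigoplus_{i\in I}g_i$ lies in $H_t$ for all $I\in\mathcal I$. Take any $\mathbf u\in U^\omega$ and put $u_i'=u_i\oplus g_i$.

Given $I\in\mathcal I$, pick $i\in I$, and let $\mathbf u''$ be $\mathbf u$ with $u_i$ replaced by $u_i\oplus h_I$. Lemma 6(b) gives $F_I(\mathbf u')\approx F_I(\mathbf u'')$. By (8) and (1), $F_I(\mathbf u'')$ shares its first $t_0+t$ symbols with $F_I(\mathbf u)$, and therefore so does $F_I(\mathbf u')$. Now (2) yields
$$\nu(\xi_j(u_j\oplus g_j),\ \xi_j(u_j))\ge t_0+t-\delta.\tag{10}$$
The same argument applies with $\ominus$. Taking $u_j=o$ and using (3) and (9),
$$g_j\in U_{t_0+t-\delta}\subseteq H_{t-4\delta}\qquad\text{when }t\ge4\delta .$$
This settles the case without symmetry.

Suppose that the network is symmetric, and let $l$ be any source. Some symmetry $\pi$ has $\pi(j)=l$. Repeat the argument at the image of $(\mathcal I,j)$ under $\pi$, assigning $g_i$ to the source $\pi(i)$. This gives (10), and its counterpart for $\ominus$, with $\xi_l$ in place of $\xi_j$ and the same element $g_j$. Hence $g_j\in H_{t-\delta}$. ∎

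## 4 Optimal Decoding Delay of Subset Networks

Property (a) prescribes how fast the $p$-part of $G_t$ grows as $t$ decreases. Property (b) confines the elements killed by a given power of $p$ to the end of the chain. The next lemma compares the two.

**Lemma 8.** *Fix a subset network and a prime $p\mid q$, and put $f=v_p(q)$. There is a constant $c_1$, depending only on the network and $q$, such that under the hypothesis of Theorem 7,*
$$\min\{re,\ fn\}\le rf\delta'+c_1\delta$$
*for all integers $r\ge1$ and $1\le e\le d_p$.*

*Proof.* As $d_p\ge1$, the sum code is not a solution over $\mathbb F_p$. So for some receiver $(\mathcal I,j)$ there are integers $m_1,\dots,m_\omega$ with $m_j=1$ and $p\mid\sum_{i\in I}m_i$ for all $I\in\mathcal I$. Theorem 7(b) with $g_i=m_ig$ gives
$$pg\in G_t\ \Longrightarrow\ g\in G_{t-\delta'}.\tag{11}$$

For each receiver $(\mathcal I,j)$, fix a decomposition of $\mathbb Z_{(p)}^\omega/\langle\mathbf f_I:I\in\mathcal I\rangle$ into cyclic modules. Choose their generators so that every nonzero component of $\mathbf f_{\{j\}}$ is a power of $p$.

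As $d(\mathbb Z_{(p)})\ge e$, some receiver has a component $p^a$ that is not killed by $p^{e-1}$. Here $a$ is bounded independently of $e$. The summand containing this component maps onto $\mathbb Z/p^{a+e}\mathbb Z$. The images of the unit vectors provide integers $m_i$ with $m_j=p^a$ and $p^{a+e}\mid\sum_{i\in I}m_i$ for all $I\in\mathcal I$. Thus
$$p^{a+e}g\in G_t\ \Longrightarrow\ p^ag\in G_{t-\delta'}.\tag{12}$$

Let $K=\{g\in G:p^{a+re}g=0\}$. Applying (12) $r$ times and then (11) $a$ times gives
$$K\subseteq G_{n-(r+a)\delta'} .$$
Either $G$ has an element of order $p^{a+re}$, or $K$ is the whole Sylow $p$-subgroup. Hence $v_p(|K|)\ge\min\{re,\ v_p(|G|)\}$.

Put $\kappa=3\delta\log_pq$. By Theorem 7(a), $v_p(|G|)\ge fn-\kappa$, and $v_p(|G_{n-m}|)\le fm+\kappa$ for all $m\ge0$. Lagrange's theorem now gives
$$\min\{re,\ fn\}\le f(r+a)\delta'+2\kappa .$$
Since $\delta'\le4\delta$, the lemma follows. ∎

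**Theorem 9.** *For every $q\ge2$, the optimal delay among all $q$-ary codes on a symmetric subset network is $\delta_q=\lambda_q$. On an arbitrary subset network, $\lambda_q/4\le\delta_q\le\lambda_q$.*

*Proof.* The upper bound is Proposition 4. Let a code with infinite horizon have finite delay $\delta$. Then Theorem 7 applies for every $n$. In Lemma 8, take $n=re$, divide by $r$, and let $r\to\infty$. This gives $e\le v_p(q)\delta'$ for all integers $1\le e\le d_p$. Hence $d_p\le v_p(q)\delta'$ for every prime $p\mid q$, that is, $\lambda_q\le\delta'$. ∎

In particular, the sufficient condition in Theorem 2 is necessary on subset networks.

**Corollary 10.** *A subset network has $\delta_q<\infty$ if and only if its sum code is a solution over $\mathbb Q$, or is a solution over $\mathbb F_p$ for every prime $p\mid q$.*

**Example 2.** Let $N\ge2$ and $\omega=N+1$. Besides the checkers, take the receivers $(\{[\omega]\setminus i:i\in[\omega]\},\,j)$ for all $j$. This is a symmetric extension of the generalized non-Fano network $\mathcal N_1(N)$ of [6], which is solvable only when $\gcd(q,N)=1$.

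The received matrix has zeros on the diagonal and ones elsewhere. Its invariant factors over $\mathbb Z$ are $1,\dots,1,N$, so $d_p=v_p(N)$. By Theorem 9,
$$\delta_q=\max_{p\mid q}\left\lceil v_p(N)/v_p(q)\right\rceil .$$
For $N=2^h$, binary addition with carries has delay $h$, and no nonlinear or time-variant binary code with infinite horizon has delay $h-1$. ∎

## 5 Growth of Unbounded Decoding Delay

In this section, implied constants may depend on the network and on the alphabet sizes.

**Theorem 11.** *If a subset network has $\lambda_q=\infty$, then $\delta_q(T)=\Omega(\log T)$.*

*Proof.* Choose a prime $p\mid q$ with $d_p=\infty$, and consider a code with horizon $T$ and delay $\delta$. Whenever $T\ge q^{c(n+\delta)}$, Lemma 8 with $r=1$ and $e=fn$ gives $n\le(4+c_1)\delta$. This fails for $n=\lfloor(4+c_1)\delta\rfloor+1$. Hence
$$\log_qT<c\big((5+c_1)\delta+1\big).\qquad\blacksquare$$

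The matching upper bound rests on changing the alphabet of a stream with little lag, by the technique of [10].

**Algorithm 1.** The input is an $a$-ary stream and the output is a $b$-ary stream, where $a,b\ge2$. Start with $K_0=1$ and $u_0=0$. For $j=1,2,\dots$:

- Let $X_j=a^{\ell_j}$ be the least power of $a$ that is at least $2bj^4$. Read the next $\ell_j$ input symbols as an integer $0\le x_j<X_j$.
- Let $Y_j=b^{m_j}$ be the largest power of $b$ that is at most $K_{j-1}X_j/j^2$. Put $A_j=\lfloor Y_j/K_{j-1}\rfloor$ and $K_j=\lceil X_j/A_j\rceil$.
- Write the integer $u_{j-1}+K_{j-1}(x_j\bmod A_j)$ as the next $m_j$ output symbols. Retain $u_j=\lfloor x_j/A_j\rfloor$.

Put $\rho=\log a/\log b$. The first $t$ input symbols determine the first $\rho t-O(\log(t+2))$ output symbols. Conversely, they are determined by the first $\rho t+O(\log(t+2))$ output symbols. ∎

*Justification.* We have $Y_j/K_{j-1}>X_j/(bj^2)\ge2j^2$, so $A_j$ is positive. As $u_{j-1}<K_{j-1}$, the $j$th output integer is less than $K_{j-1}A_j\le Y_j$. It determines $u_{j-1}$ and $x_j\bmod A_j$. Thus $x_j$ is recovered from the output blocks $j$ and $j+1$.

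The bounds $Y_j/K_{j-1}\ge2j^2$ and $X_j/A_j\ge j^2$ control the two roundings:
$$1\le\frac{K_jY_j}{K_{j-1}X_j}\le\frac{1+j^{-2}}{1-j^{-2}/2}\le4 .$$
Hence $K_j\le4bj^2$, and both $\ell_j$ and $m_j$ are $O(\log(j+1))$. The product of the fractions $(1+j^{-2})/(1-j^{-2}/2)$ converges. Multiplying the inequalities therefore gives
$$m_1+\dots+m_j=\rho(\ell_1+\dots+\ell_j)+O(\log(j+1)).$$
As every $\ell_j\ge1$, both assertions follow. ∎

**Theorem 12.** *If a network has a solution over some finite alphabet, then $\delta_q(T)=O(\log T)$ for every $q\ge2$.*

*Proof.* Let the solution be $r$-ary. Each source converts its stream to an $r$-ary stream by Algorithm 1. Applying the solution symbol by symbol assigns an $r$-ary stream to every channel. The tail converts this to a $q$-ary stream, and the head inverts the conversion.

The $t$th symbol of the converted stream depends only on the first $t+O(\log(t+2))$ symbols of the $q$-ary streams entering, or generated at, the tail. Transmit it at time $t+\lceil C\log(t+2)\rceil$, and fill the unused times with a fixed symbol. These transmission times are strictly increasing in $t$. Choose the constant $C$ for each channel in upstream-to-downstream order, large enough for the required symbols to have arrived.

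Every receiver applies the decoder of the solution and then inverts the conversion made at the source. It obtains the demanded symbol of time $t$ by time $t+O(\log(t+2))$. ∎

Thus, on a subset network that is solvable over some alphabet, $\delta_q(T)$ is either bounded or $\Theta(\log T)$, and Corollary 10 decides which.

**Example 3.** Let $N\ge2$ and $\omega=N+2$. Let $\mathcal A_N$ be the subset network with the checkers and the one further receiver $(\{[\omega]\setminus i:i\ne1\},\,1)$. It extends the network $\mathcal N_2(N,1)$ of [6].

Over any field, the vectors orthogonal to all coding vectors at this receiver are the multiples of $(-N,1,\dots,1)$. So the sum code is a solution exactly when $N=0$ in the field. Hence $\delta_q=0$ when every prime factor of $q$ divides $N$. For every other $q$, Theorems 11 and 12 give $\delta_q(T)=\Theta(\log T)$. ∎

**Corollary 13.** *The disjoint union of $\mathcal A_2$ and $\mathcal A_3$ has capacity 1, and $\delta_q(T)=\Theta(\log T)$ for every $q\ge2$.*

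*Proof.* No $q\ge2$ is a power of both 2 and 3. So Example 3 gives the lower bound on at least one component, and the upper bound on both. Delivering $T-O(\log T)$ symbols in $T$ channel uses shows that the capacity is at least 1. It is at most 1, because every path from the demanded source to a checker passes through the same $I$-channel. ∎

## 6 Summary

Carries allow a DVR-based code to compute in characteristic 0 over a finite alphabet at the cost of a finite decoding delay. This is enough to attain the capacity that block codes miss in [5].

On subset networks, the structure of DVR-based codes is forced on all finite-delay codes. Any such code contains a chain of abelian groups whose indices are controlled by the alphabet size. On symmetric subset networks, the delay read from the received submodules over $\mathbb F_p[(D)]$ and $\mathbb Z_{(p)}$ is therefore the exact optimum among all codes. On the others it is optimal within a factor of 4. When it is infinite and the network is solvable over some alphabet, the optimal delay grows logarithmically with the horizon.

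The lower bounds concern zero-error decoding. The exact optimal delay of a subset network without symmetry is not determined here.
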